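# Averaging Myopic Best Responses Against the Hedge Algorithm Faster than 1/T

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the Hedge algorithm meets a myopic best responder in an integer $2\times2$ zero-sum game, play becomes periodic, and the average action over one period is the responder's exact equilibrium strategy. A typical real game has no period, and the average of $T$ actions has error of order $1/T$. In this paper, we show that weighting the same actions by a fixed smooth window does polynomially better. For a small constant learning rate and almost every zero-sum game of any size, the error is $O(T^{-3/2-1/(2d)+\varepsilon})$, where $d+1$ is the size of the equilibrium support. For $d\ge2$, the exponent is exact for almost every initial strategy. The main tool is a theorem that the system is eventually driven by a torus rotation.

**Key Words:** Dynamic games, Hedge algorithm, Myopic best response, Torus rotation, Weighted averages

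## 1 Introduction

A repeated game against a learning algorithm is a dynamical system, and even simple cases have a rigid structure. Guo and Mu [1] studied Hedge against the myopic best response in $2\times2$ zero-sum games with integer payoffs. They proved that play enters a cycle, and observed that the responder's average action over the cycle is her Nash equilibrium strategy. Her actions thus reveal that strategy exactly, even to an observer who knows neither the payoffs nor the learning rate.

For a typical real matrix, the equilibrium is irrational and there is no cycle. The frequencies of $T$ pure actions are multiples of $1/T$, so their plain average cannot converge faster than order $1/T$. This raises a question: what replaces the average over one period? More precisely, can weights fixed in advance, the same for all games, recover the equilibrium faster than $1/T$, and at what rate?

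Concerning the Hedge-myopic system, the regret analysis of Freund and Schapire [4] gives an $O(T^{-1/2})$-equilibrium. Guo, Mu and Yang [3] extended periodicity and exact averaging to rational games with a unique interior equilibrium, and exhibited aperiodic play in an irrational game. The papers [2, 5] study the payoff that can be extracted from the learner. We know of no rate better than $1/T$ for this system in typical games with three or more equilibrium actions.

Concerning related systems, the case of two actions is a first-order sigma-delta modulator. For it, the rate $T^{-2+\varepsilon}$ at almost every constant input is due to Güntürk [9]. Our summation by parts comes from that field, where higher-dimensional analysis relies on invariant tiles [10]. Herding has a similar torus factor and error $O(1/T)$ [6]. For related piecewise translations, Adler et al. [7] obtained a single invariant tile for acute simplices, and Volk [8] proved that the attractor is reached in finite time. In general the attractor may have several sheets over the torus, and the motion between sheets must be understood.

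Concerning rotations, smooth windows accelerate averages of smooth observables [11], but our observable is discontinuous. Dolgopyat and Fayad [12] found fluctuations of order $T^{(d-1)/(2d)}$ in the visits of a random rotation, with random start, to a convex body. Their resonance mechanism is the source of our exponent. Here the observable is not explicit and depends on the rotation vector, and our upper bound allows any prescribed start.

In this paper, we prove that a smooth window gives the exponent
$$\frac32+\frac1{2d}$$
for almost every game whose equilibrium uses $d+1\ge2$ actions. This is $2$ for two actions, $7/4$ for three, $5/3$ for four, and always more than $3/2$. The key geometric fact is that the indifference surfaces of the responder are curved in Hedge's state space. Curvature makes the motion between sheets rigid, and it also makes the exponent sharp.

Section 2 formulates the problem. Section 3 reduces the system to a rotation. Section 4 proves the rate and its sharpness. Section 5 concludes.

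## 2 Problem Formulation

Let $A=(a_{ij})\in\mathbb R^{m\times n}$ be the loss matrix of player X and the payoff matrix of player Y, with value $v$. Player X starts from a strategy $x_0$ with positive entries, for example the uniform one, and uses a constant learning rate $\eta>0$. At stage $t=0,1,\dots$, player Y takes the least index $j_t$ maximizing $(x_t^\top A)_j$. We write $y_t$ for this pure strategy. Player X then updates by
$$x_{i,t+1}\propto x_{i,t}\exp(-\eta a_{ij_t}).$$

Fix a *window*: a smooth function $w\ge0$ on $\mathbb R$, not identically zero, with compact support in $(0,1]$. The *windowed average* is
$$\bar y_T=\frac{\sum_t w(t/T)\,y_t}{\sum_t w(t/T)}.$$

Call $A$ *generic* if it has a unique equilibrium $(x^*,y^*)$ and the entries in each row are distinct. By [13], games with a unique equilibrium form an open dense set. In such games the supports $I,J$ of $x^*,y^*$ have equal size, and every unused action is strictly suboptimal against the opponent's equilibrium strategy. The generic games form a dense semialgebraic set, so they have full Lebesgue measure. We assume that $A$ is generic and number its columns so that $J=\{0,\dots,d\}$, with $d\ge1$.

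Put $b_j=(a_{ij}-a_{i0})_{i\in I}$ for every column $j$, and let
$$B=(b_1,\dots,b_d),\qquad \alpha=(y_1^*,\dots,y_d^*).$$
We have $(x_I^*)^\top B=0$, and $B$ is injective because $y^*$ is unique. Hence $b_1,\dots,b_d,\mathbf 1$ is a basis of $\mathbb R^I$. Moreover,
$$(a_{i0})_{i\in I}=v\mathbf 1-B\alpha. \tag{1}$$
Thus $\alpha$, $v$, the vectors $b_j$ and the rows outside $I$ are smooth coordinates on the generic games with supports $I,J$. We will vary $\alpha$ with the other coordinates fixed. This leaves $B$ and $x^*$ unchanged.

## 3 Method: Reduction to a Torus Rotation

For $u\in\mathbb R^d$, let $\xi(u)$ be the strategy supported on $I$ with $\xi_i(u)\propto\exp(-\eta(Bu)_i)$. The *state* $u_t$ is defined by requiring $\xi(u_t)$ to be proportional to $x_t$ on $I$.

Write $b_j\equiv B\tilde b_j$ modulo $\mathbb R\mathbf 1$. For $j\in J$ we have $\tilde b_j=e_j$, the standard basis vector, with $e_0=0$. By (1),
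$$u_{t+1}=u_t+\tilde b_{j_t}-\alpha. \tag{2}$$
Let $j(u)$ be the least best response to $\xi(u)$ within $J$, and define
$$F_\alpha(u)=u+e_{j(u)}-\alpha.$$
A *wall* is a set $\{u:\xi(u)^\top(b_j-b_{j'})=0\}$ with $j\ne j'$ in $J$. Let $Q(x)=\sum_{i\in I}x_i^*\ln(x_i^*/x_i)$. For $\rho>0$, put $\Omega=\{u:Q(\xi(u))\le\rho\}$, and let $W$ be the union of the walls intersected with $\Omega$. Both sets are compact and independent of $\alpha$.

**Lemma 1.** *There are a rational $\rho>0$ and a number $\eta_0(A)>0$ such that, for $\eta<\eta_0(A)$:*

1. *The closure of $F_\alpha(\Omega)$ lies in the interior of $\Omega$.*
2. *For all large $t$, we have $u_t\in\Omega$ and $j_t\in J$. The mass of $x_t$ outside $I$ decays exponentially.*
3. *The walls are smooth hypersurfaces, with nonzero Gaussian curvature if $d\ge2$. Within $\Omega$, normals at different points, or to different walls, are never parallel.*

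*Proof.* The vectors $c=b_j-b_{j'}$ have no zero entries and are nonparallel for different pairs $\{j,j'\}\subset J$. Choose $\rho$ so small that two conditions hold on $\{Q\le\rho\}$. First, all best responses lie in $J$. Second, $(c_ix_i)_{i\in I}$ and $(c_i'x_i')_{i\in I}$ are nonparallel for different pairs and any $x,x'$ in this set.

We use the Lyapunov argument of [3, 4]. Let $D$ be the range of the entries of $A$. By Hoeffding's lemma, a step $x\mapsto x'$ satisfies
$$Q(x')-Q(x)\le-\eta\big(\max_j(x^\top A)_j-v\big)+\eta^2D^2/8.$$
The bracket is nonnegative, and it has a positive minimum on $\{Q\ge\rho/2\}$. For small $\eta$, therefore, $Q$ falls by a fixed amount on this set, and elsewhere $Q(x')\le3\rho/4$.

Since $Q(\xi(u_t))\le Q(x_t)$, this proves part 1 and the first sentence of part 2. By (2) and boundedness of $u_t$, the frequencies of player Y tend to $y^*$. Rows outside $I$ have $(Ay^*)_i>v$, so their weights decay exponentially.

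At a point $u$ of a wall, the vector $z=(c_i\xi_i(u))_{i\in I}$ is nonzero and orthogonal to $\mathbf 1$, and the normal is $B^\top z$. The map $B^\top$ is injective on $\mathbf 1^\perp$, so the wall is smooth. The normal determines $z$ up to scale. It therefore determines the wall, and then it determines $\xi(u)\propto(z_i/c_i)_i$ smoothly. Thus the Gauss map has a smooth left inverse, which proves part 3. □

These choices are locally uniform in $A$, so we take $\rho$ and $\eta_0$ to be Borel functions. Call $\alpha$ *totally irrational* if $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.

**Lemma 2.** *Fix $\eta$, $x_0$ and the coordinates other than $\alpha$. For almost every $\alpha$ with $\eta<\eta_0(A)$, there is $\theta$ in the countable set $u_0+\sum_j\mathbb Z\tilde b_j$ such that, for all large $t$,*
$$u_{t+1}=F_\alpha(u_t)\in\Omega,\qquad u_t\equiv\theta-t\alpha \pmod{\mathbb Z^d},\qquad \theta-t\alpha\notin W+\mathbb Z^d. \tag{3}$$

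*Proof.* The congruence follows from (2) and Lemma 1. Fix one of the countably many pairs $(\rho,\theta)$. The points of $\Omega$ where two columns of $J$ have payoffs within $t^{-2}$ of each other form a set of volume $O(t^{-2})$. The map $\alpha\mapsto\theta-t\alpha$ preserves measure on $\mathbb R^d/\mathbb Z^d$. By the Borel–Cantelli lemma, for almost every $\alpha$ these sets are eventually avoided modulo $\mathbb Z^d$. The exponentially small mass outside $I$ then no longer affects the best response. □

The congruence in (3) does not determine $u_t$, since $\Omega$ may contain many congruent points. We will recover $u_t$ by restarting the dynamics a bounded number of stages earlier from a prescribed point.

Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, whose integer translates sum to $1$. A *scheme* consists of integers $q,L\ge1$, integer delays $l_a\ge1$ and vectors $\lambda_{a,s}\in\mathbb Z^d$, for $a\in\{0,\dots,qL-1\}^d$ and $s\in\mathbb Z/q\mathbb Z$. There are countably many schemes. Let $f_{s,\alpha}$ be the $q\mathbb Z^d$-periodization of
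$$\varphi\longmapsto\sum_a\chi(L\varphi-a)\,F_\alpha^{l_a}(\varphi+l_a\alpha+\lambda_{a,s}). \tag{4}$$
Put
$$O_a=(a+[-1,1]^d)/L,\qquad M=\max_a l_a,\qquad \Gamma_\alpha=\bigcup_{l=1}^M(W+\mathbb Z^d-l\alpha).$$

The scheme is *admissible* at $\alpha$ if the closure of $F_\alpha(\Omega)$ and all the sets $O_a+l_a\alpha+\lambda_{a,s}$ lie in the interior of $\Omega$. This is an open condition on $\alpha$. When it holds, each iterate in (4) equals $\varphi$ plus an integer vector, determined by best responses at points of $\Omega$ congruent to $\varphi+l\alpha$ with $1\le l\le M$. Hence:

**(S)** Off $\Gamma_\alpha$, the function $f_{s,\alpha}$ is smooth with bounded gradient and is locally independent of $\alpha$.

**Theorem 3.** *Suppose that $\eta<\eta_0(A)$, that $\alpha$ is totally irrational, and that (3) holds for all large $t$. Then some scheme admissible at $\alpha$ satisfies*
$$u_t=f_{t\bmod q,\,\alpha}(\theta-t\alpha)\quad\text{for all large }t. \tag{5}$$
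*Moreover, $f_{s,\alpha}(\varphi)-\varphi$ is locally constant off $\Gamma_\alpha$.*

*Proof.* Write $F=F_\alpha$.

*Step 1: the sheets.* This step is a finite-time argument in the spirit of [8]. For $z\in\mathbb R^d/\mathbb Z^d$, let $\Omega_z$ be the finite set of points of $\Omega$ in the class $z$. It is nonempty, because the projection of $\Omega$ is closed and forward invariant under a minimal rotation. Call $z$ *regular* if $z-t\alpha\notin W+\mathbb Z^d$ for all $t\ge0$. Almost every $z$ is regular.

Let $\ell$ be the minimum of $|F^K(\Omega_z)|$ over regular $z$ and $K\ge0$. Choose $z_0,K$ attaining it, and write $F^K(\Omega_{z_0})=\{p_1,\dots,p_\ell\}$. By compactness and regularity, there is $r\in(0,1/4)$ such that
$$F^K(\Omega_{z_0+h})\subseteq\{p_1+h,\dots,p_\ell+h\}\qquad(|h|<r). \tag{6}$$
Call $h$ regular when $z_0+h$ is. For such $h$, minimality of $\ell$ gives equality in (6), and the $\ell$ trajectories starting at the points $p_i+h$ never merge. In particular, $\Omega$ contains the ball of radius $r$ around each $p_i$.

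*Step 2: the return permutation is rigid.* Let $\tau\ge1$ and $\beta\equiv-\tau\alpha\pmod{\mathbb Z^d}$, with $|\beta|<r$. Consider the convex open set $V=\{h:|h|<r,\ |h+\beta|<r\}$. For regular $h\in V$, (6) gives a permutation $\pi_h$ such that
$$F^\tau(p_i+h)=p_{\pi_h(i)}+h+\beta.$$
We claim that $\pi_h$ does not depend on $h$.

A *site* is a pair $(t,\lambda)$ with $0\le t<\tau$ and $\lambda\in\mathbb Z^d$. Its position is $p_1+h+\lambda-t\alpha$, and the trajectories move through these positions. Different sites have different positions. Call a site *critical* if its position is in $W$. Only finitely many sites can be critical as $h$ ranges over $V$.

Let $Z$ be the relatively closed set of $h\in V$ with at least two critical sites. By Lemma 1(3), the two wall conditions are transversal. Thus $Z$ lies in finitely many submanifolds of codimension two, and $V\setminus Z$ is connected.

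Near a point of $V\setminus Z$, the best response is constant at all sites in $\Omega$ except at most one. At most one of the $\ell$ trajectories visits that site, since they never merge. So for regular $h,h'$ near this point, $\pi_h$ and $\pi_{h'}$ agree on at least $\ell-1$ indices. Two such permutations are equal. Connectedness and density of the regular points prove the claim.

*Step 3: the scheme.* Take $q=\ell!$, and take $L$ so large that each $O_a$ has diameter less than $r/4$. Choose $l_a$ so that $a/L+l_a\alpha$ is within $r/4$ of $p_1$ modulo $\mathbb Z^d$.

Fix $a$ and $s$. Consider the large $t\equiv s\pmod q$ for which $\theta-t\alpha$ has a representative $\varphi_t\in O_a$ modulo $q\mathbb Z^d$. There are infinitely many. By (6), $u_{t-l_a}=p_i+h$ for some $i$ and some regular $h$ with $|h|<r/2$.

Let $t'=t+q\tau$ be a later such time, and put $\beta=(\varphi_{t'}-\varphi_t)/q$. Then $\beta\equiv-\tau\alpha$, and $h,h+\beta,\dots,h+q\beta$ are regular and have norm less than $r$. Step 2 applies $q$ times with the same permutation, whose $q$-th power is the identity. Hence
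$$u_{t'-l_a}=u_{t-l_a}+\varphi_{t'}-\varphi_t.$$
Therefore $\lambda_{a,s}=u_{t-l_a}-\varphi_t-l_a\alpha$ is an integer vector independent of $t$. The set $O_a+l_a\alpha+\lambda_{a,s}$ lies within $3r/4$ of $p_i$, so the scheme is admissible.

At $\theta-t\alpha$, every iterate with nonzero weight in the periodization of (4) equals $u_t$, and the weights sum to $1$. This proves (5). Finally, $f_{s,\alpha}(\varphi)-\varphi$ is continuous off $\Gamma_\alpha$ and integer-valued on a dense set, so it is locally constant there. □

## 4 Convergence Rate of the Windowed Average

**Theorem 4.** *Fix $m,n$, a window $w$ and $\eta>0$. Consider the generic games with $\eta<\eta_0(A)$ and equilibrium support of size $d+1\ge2$.*

1. *For every positive $x_0$, including the uniform strategy, almost every such game satisfies*
$$|\bar y_T-y^*|=O\big(T^{-\frac32-\frac1{2d}+\varepsilon}\big)\quad\text{for all }\varepsilon>0.$$
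2. *If $d\ge2$, then for almost every such game and almost every $x_0$,*
$$\limsup_{T\to\infty}\ T^{\frac32+\frac1{2d}}\,|\bar y_T-y^*|>0.$$

We prove the theorem through four lemmas. Fix a scheme given by Theorem 3 at some $\alpha_0$. Let $\mathcal U$ be a small ball around $\alpha_0$ on whose closure the scheme is admissible and $l\alpha\notin\mathbb Z^d$ for $1\le l\le M$. We treat one coordinate of $f_{s,\alpha}$ at a time, keeping the same symbol. Put
$$\gamma=\frac{d-1}{2d},\qquad \psi=w',\qquad S_T(\theta,\alpha)=\sum_t\psi(t/T)f_{t\bmod q,\,\alpha}(\theta-t\alpha).$$
We will show that $S_T$ has growth exponent $\gamma$.

Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. The notation $k\sim R$ means $R\le|k|<2R$, and $\lesssim$ hides constant factors. On $\mathbb R^d/q\mathbb Z^d$ we use normalized measure and the characters $e(k\cdot\varphi/q)$, $k\in\mathbb Z^d$. The Fourier coefficients of $S_T$ in $\theta$ are
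$$\widehat S_T(k)=\sum_s\widehat f_{s,\alpha}(k)D_s(k),\qquad D_s(k)=\sum_{t\equiv s}\psi(t/T)e(-tk\cdot\alpha/q).$$
Poisson summation and $\int\psi=0$ give, for every $N$,
$$|D_s(k)|\lesssim_N T(1+T\|k\cdot\alpha\|)^{-N},\qquad D_s(0)=O(1). \tag{7}$$

Let $\sigma$ be surface measure on $W$, let $\mathbf n$ be a smooth unit normal on each wall, and define
$$\mathcal Eg(\kappa)=\int_W g(p)\,\mathbf n(p)\,e(-\kappa\cdot p)\,d\sigma(p).$$
The distributional gradient of $f_{s,\alpha}$ consists of its bounded pointwise gradient $G_{s,\alpha}$ and its jumps across $\Gamma_\alpha$. Let $g_{s,l,\lambda,\alpha}(p)$ be $q^{-d}$ times the jump at $p+\lambda-l\alpha$ in direction $\mathbf n(p)$. Different translates of $W$ overlap in $\sigma$-null sets by Lemma 1(3), so
$$\frac{2\pi ik}{q}\widehat f_{s,\alpha}(k)=\widehat G_{s,\alpha}(k)+\sum_{l=1}^M\ \sum_{\lambda\in\{0,\dots,q-1\}^d}e\Big(\frac{k\cdot(l\alpha-\lambda)}q\Big)\,\mathcal Eg_{s,l,\lambda,\alpha}(k/q). \tag{8}$$
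The jumps are bounded. By admissibility, they vanish near $\partial\Omega$.

**Lemma 5.** *The following hold uniformly for $\alpha,\alpha'\in\mathcal U$ and $R\ge1$.*

1. *For $g\in L^2(\sigma)$, we have $\sum_{|k|\le2R}|\mathcal Eg(k/q)|^2\lesssim R\|g\|_{L^2(\sigma)}^2$.*
2. *Each jump function is smooth off a closed $\sigma$-null set, and $\|g_{s,l,\lambda,\alpha}-g_{s,l,\lambda,\alpha'}\|^2_{L^2(\sigma)}\lesssim|\alpha-\alpha'|$.*
3. *For each $s$ and $k\ne0$, we can write $\widehat f_{s,\alpha}(k)=\sum_{l=0}^Me(lk\cdot\alpha/q)\,a_l(k,\alpha)$, where*
$$\sum_{k\sim R}|a_l(k,\alpha)|^2\lesssim\frac1R,\qquad\sum_{k\sim R}|a_l(k,\alpha)-a_l(k,\alpha')|^2\lesssim\frac{|\alpha-\alpha'|}R.$$
4. *Each $\widehat f_{s,\alpha}(k)$ is Lipschitz in $\alpha$, and $\sum_{|k|\le2R}|\nabla_\alpha\widehat f_{s,\alpha}(k)|^2\lesssim R$ almost everywhere.*

*Proof.* Suppose that a positive measure $\mu$ on the torus gives mass at most $\Lambda R^{-d}$ to every ball of radius $1/R$. Then
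$$\sum_{|k|\le2R}|\widehat{g\mu}(k)|^2\lesssim\Lambda\int|g|^2d\mu. \tag{9}$$
Indeed, let $\phi$ be the normalized indicator of a ball of radius $c/R$, with $c$ so small that $\widehat\phi(k)\ge1/2$ for $|k|\le2R$. Cauchy–Schwarz gives $|(g\mu)*\phi|^2\lesssim\Lambda\,(|g|^2\mu)*\phi$. Integrating and using Parseval's identity proves (9). Part 1 is the case $\mu=\sigma$, where $\Lambda\lesssim R$.

For part 2, let $p$ lie on exactly one wall. The jump is smooth in $(p,\alpha)$, with bounded first derivatives, as long as $p+\beta\notin W$ for all offsets $\beta=\lambda'-l'\alpha$ with $|l'|<M$ and $(l',\lambda')\ne(0,0)$. Only finitely many offsets matter, and they stay away from $0$. By Lemma 1(3) and compactness, $W$ and $W-\beta$ meet uniformly transversally. So the points $p$ at which this condition fails somewhere on the segment $[\alpha,\alpha']$ have $\sigma$-measure $O(|\alpha-\alpha'|)$. This proves part 2.

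By (S), both $G_{s,\alpha}-G_{s,\alpha'}$ and $f_{s,\alpha}-f_{s,\alpha'}$ are bounded and supported within distance $M|\alpha-\alpha'|$ of $\Gamma_\alpha$. In particular, $\|G_{s,\alpha}-G_{s,\alpha'}\|_2^2\lesssim|\alpha-\alpha'|$. Part 3 now follows from parts 1 and 2 by taking the scalar product of (8) with $k/|k|^2$. The term $l=0$ comes from $G_{s,\alpha}$.

Finally, for $|\alpha-\alpha'|\le1/R$, apply (9) to Lebesgue measure on the same neighborhood of $\Gamma_\alpha$. Here $\Lambda\lesssim R|\alpha-\alpha'|$, so
$$\sum_{|k|\le2R}|\widehat f_{s,\alpha}(k)-\widehat f_{s,\alpha'}(k)|^2\lesssim R|\alpha-\alpha'|^2.$$
This gives part 4. □

**Lemma 6.** *For every fixed $\theta$ and almost every $\alpha\in\mathcal U$, we have $S_T(\theta,\alpha)=O(T^{\gamma+\varepsilon})$ for all $\varepsilon>0$.*

*Proof.* It suffices to treat one residue $s$ and to replace $f_{s,\alpha}(\varphi)$ by $H(\varphi,\alpha)=\zeta(\alpha)f_{s,\alpha}(\varphi)$, where $\zeta$ is any smooth cutoff supported in $\mathcal U$. Regard both variables modulo $q\mathbb Z^d$. Let $T_0$ be a large power of two and let $T\in[T_0,2T_0]$ be real. Only times $t\asymp T_0$ occur. Let $H^\circ$ be the Fejér mean of $H$ of degree $T_0$ in all $2d$ variables.

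*Approximation error.* By (S) and the tail bound for the Fejér kernel,
$$|H-H^\circ|(\varphi,\alpha)\lesssim\frac1{1+T_0\operatorname{dist}(\varphi,\Gamma_\alpha)}+\frac{\log T_0}{T_0}.$$
For $t>M$ and uniform $\alpha$, each point $\theta-(t-l)\alpha$ is uniform modulo $\mathbb Z^d$. The $\delta$-neighborhood of $W$ has volume $O(\delta)$. Hence $\sum_{t\asymp T_0}|H-H^\circ|(\theta-t\alpha,\alpha)$ has mean $O(\log T_0)$ over $\alpha$.

*Low frequencies.* Split $H^\circ$ according to its frequency $k$ in $\varphi$, at $R_0=T_0^{1/d-\varepsilon}$. Almost every $\alpha$ satisfies $\|k\cdot\alpha\|\ge c(\alpha)|k|^{-d-\varepsilon}$ for all $k\ne0$. Thus $T\|k\cdot\alpha\|\gtrsim T_0^{\varepsilon^2}$ for $0<|k|<R_0$. By (7), the frequencies $|k|<R_0$ contribute $O(1)$ in total.

*High frequencies.* Let $\tilde a_l(k,\nu)$, $\nu\in\mathbb Z^d$, be the Fourier coefficients of $\zeta(\alpha)a_l(k,\alpha)$ in $\alpha$. Lemma 5(3) and Parseval's identity, averaged over shifts of $\alpha$ of size $O(1/P)$, give
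$$\sum_{k\sim R}\ \sum_{P\le1+|\nu|<2P}|\tilde a_l(k,\nu)|^2\lesssim\frac1{RP}. \tag{10}$$
Split the high-frequency part into $O(\log^2T_0)$ blocks indexed by $l$ and dyadic $R,P$, where $R_0\lesssim R\lesssim T_0$ and $P\lesssim T_0$. After substituting $\varphi=\theta-t\alpha$, the term $(t,k,\nu)$ has coefficient $O(|\tilde a_l(k,\nu)|)$, and its frequency in $\alpha$ is
$$\omega=\nu-(t-l)k.$$

Within a block, each $\omega$ arises $O(PT_0^\varepsilon)$ times. To see this, choose a coordinate $i$ with $k_i\ne0$, and choose $\nu_i$ in $O(P)$ ways. Then $t-l$ divides the nonzero integer $\nu_i-\omega_i=O(T_0^2)$, which leaves $O(T_0^\varepsilon)$ choices of $t$. Since $|\nu|\lesssim T_0\asymp t$, there are $O(1)$ choices of $k$, and these determine $\nu$.

By Cauchy–Schwarz, Parseval's identity and (10), the squared $L^2(d\alpha)$ norm of a block is at most a constant times
$$PT_0^\varepsilon\cdot T_0\cdot\frac1{RP}\lesssim T_0^{2\gamma+2\varepsilon}.$$
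Applying $T\partial_T$ replaces $\psi(x)$ by $-x\psi'(x)$, for which the same bound holds. Integrating in $\log T$, we find that the supremum of the high-frequency part over $T\in[T_0,2T_0]$ has mean $O(T_0^{\gamma+\varepsilon}\log^2T_0)$.

Markov's inequality and the Borel–Cantelli lemma along the powers of two finish the proof. □

For the lower bound, we need estimates that lose no factor $T^\varepsilon$. Let $\mathbb E$ and $\mathbb P$ refer to uniform $\alpha$ in a cube $\mathcal C\subset\mathcal U$. Norms of $S_T$ are taken in $\theta$.

**Lemma 7.** *Let $d\ge2$. If $|k|$ and $T$ are large in terms of $\mathcal C$, then for every $\delta>0$ and Lipschitz function $h$,*
$$\mathbb E\big[|h|^2\mathbf 1_{\|k\cdot\alpha\|\le\delta}\big]\lesssim\delta\,\mathbb E\Big[|h|^2+\frac{|h||\nabla h|}{|k|}\Big], \tag{11}$$
$$\mathbb E\|S_T\|_2\lesssim T^\gamma. \tag{12}$$
*The constants do not depend on $\mathcal C$.*

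*Proof.* For (11) we use Gallagher's argument [14]. Take the coordinate with $|k_i|$ largest, and cut each line in that direction into intervals of length comparable to $1/|k|$. The condition $\|k\cdot\alpha\|\le\delta$ holds on a fraction $O(\delta)$ of each interval. On an interval, $\sup|h|^2$ is at most the mean of $|h|^2$ plus $2\int|h||\partial_ih|$. Summing proves (11).

For large $R$, let $X_{R,\delta}$ be the sum of $|\widehat f_{s,\alpha}(k)|^2$ over all $s$ and all $k\sim R$ with $\|k\cdot\alpha\|\le\delta$. By (11) and Lemma 5(3,4), $\mathbb EX_{R,\delta}\lesssim\delta/R$. Taking $h=1$ in (11) gives $\mathbb P(X_{R,\delta}\ne0)\lesssim\delta R^d$. Hence
$$\mathbb EX_{R,\delta}^{1/2}\lesssim(\delta/R)^{1/2}\min(1,\delta R^d)^{1/2}.$$
Apply this with $\delta=2^i/T$, $i\ge0$, and use (7) with $N=2$. The finitely many small $k$ contribute $O_{\mathcal C}(1)$ in mean. We obtain
$$\mathbb E\|S_T\|_2\lesssim O_{\mathcal C}(1)+\sum_{R\text{ dyadic}}\min\big((T/R)^{1/2},R^{(d-1)/2}\big)\lesssim T^\gamma.\qquad\square$$

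**Lemma 8.** *Let $d\ge2$. For almost every $\alpha$ in some neighborhood of $\alpha_0$ and almost every $\theta$, we have $\limsup_TT^{-\gamma}|S_T(\theta,\alpha)|>0$.*

*Proof.* *Step 1: the jumps do not cancel.* For $\kappa\in\mathbb Z^d$, put
$$c_\alpha(\kappa)=\sum_s\widehat f_{s,\alpha}(q\kappa),\qquad g_{l,\alpha}=\sum_{s,\lambda}g_{s,l,\lambda,\alpha}.$$
Formula (8) becomes
$$2\pi i\kappa\,c_\alpha(\kappa)=\sum_s\widehat G_{s,\alpha}(q\kappa)+\sum_le(l\kappa\cdot\alpha)\,\mathcal Eg_{l,\alpha}(\kappa). \tag{13}$$
By the last statement of Theorem 3, all the gradients $G_{s,\alpha_0}$ equal the same coordinate unit vector. Taking $\kappa=0$ in (13) shows that $\sum_lg_{l,\alpha_0}$ is not almost everywhere zero. So there is a small closed disc $U$ in a wall, interior to $\Omega$, near which every $g_{l,\alpha_0}$ is smooth and their sum does not vanish.

Let $\varepsilon>0$, to be fixed below. Choose smooth functions $g_l^\circ$ on the walls, supported in the interior of $\Omega$, equal to $g_{l,\alpha_0}$ on $U$ and within $\varepsilon$ of it in $L^2(\sigma)$. By Lemma 5(2), we can shrink $\mathcal U$ so that $\|g_{l,\alpha}-g_l^\circ\|_{L^2(\sigma)}\le2\varepsilon$ throughout it.

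Fix any cube $\mathcal C\subset\mathcal U$. Below, the integer $T$ is large in terms of $\mathcal C$ and $\varepsilon$. The constants in $\lesssim$, and $c_1,c_2$, depend on neither.

*Step 2: a resonance occurs with positive probability.* Put $R=T^{1/d}$. Let $\mathcal K$ be the set of primitive vectors $\kappa\sim R$ with $\kappa/|\kappa|\in\mathbf n(U)$. Since the curvature is nonzero, $\mathbf n(U)$ has nonempty interior in the sphere. Thus $|\mathcal K|\asymp R^d=T$. No two members of $\mathcal K$ are parallel. Define
$$E_\kappa=\Big\{\alpha:\ \kappa\cdot\alpha\bmod1\in\Big[\frac1{8T},\frac1{4T}\Big]\Big\}.$$
Then $\mathbb P(E_\kappa)=(1+o(1))/(8T)$.

If the angle between $\kappa$ and $\kappa'$ is at least $R^{-1/2}$, the set $E_\kappa\cap E_{\kappa'}$ has a period cell of diameter $O(R^{-1/2})$. Its probability is therefore $(1+o(1))/(8T)^2$. There are $o(T^2)$ other pairs of distinct vectors. Each has probability $O_{\mathcal C}(T^{-2})$, by independence on the unit torus. The second moment inequality now gives
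$$\mathbb P\Big(\bigcup_{\kappa\in\mathcal K}E_\kappa\Big)\ge3c_1>0.$$

*Step 3: the resonant coefficient is large.* We use stationary phase [15, Theorem 7.7.14] in the following form. Suppose a hypersurface has nonzero Gaussian curvature and no two parallel normals, and $g$ is smooth with compact support on it. If $\kappa$ is normal at $p$, then
$$|\mathcal Eg(\kappa)|=|\kappa|^{-(d-1)/2}\big(|\operatorname{curv}(p)|^{-1/2}|g(p)|+o(1)\big)$$
as $|\kappa|\to\infty$, uniformly for $p$ in compact sets. In directions separated from all normals on the support, the decay is faster than every power.

By Lemma 1(3), only the wall containing $U$ has a stationary point for $\kappa\in\mathcal K$. On $E_\kappa$ we also have $e(l\kappa\cdot\alpha)=1+O(1/T)$. Hence
$$\Big|\sum_le(l\kappa\cdot\alpha)\,\mathcal Eg_l^\circ(\kappa)\Big|\ge2c_2R^{-(d-1)/2}\qquad(\kappa\in\mathcal K,\ \alpha\in E_\kappa). \tag{14}$$

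Let $\Delta_\alpha(\kappa)$ be $2\pi i\kappa c_\alpha(\kappa)$ minus the sum in (14). By (13) and Lemma 5,
$$\sum_{\kappa\sim R}|\Delta_\alpha(\kappa)|^2\lesssim\varepsilon^2R+1,\qquad\sum_{\kappa\sim R}|\nabla_\alpha\Delta_\alpha(\kappa)|^2\lesssim R^3.$$
Thus (11) and Cauchy–Schwarz give
$$\mathbb E\sum_{\kappa\in\mathcal K}\mathbf 1_{E_\kappa}|\Delta_\alpha(\kappa)|^2\lesssim\varepsilon R/T=\varepsilon R^{-(d-1)}.$$
Fix $\varepsilon$ so small that the sum inside this expectation exceeds $c_2^2R^{-(d-1)}$ with probability at most $c_1$. Then, with probability at least $2c_1$, some $\kappa\in\mathcal K$ satisfies both $\alpha\in E_\kappa$ and $|c_\alpha(\kappa)|\gtrsim R^{-(d+1)/2}$.

For this $\kappa$, put $\omega=T(\kappa\cdot\alpha\bmod1)\in[1/8,1/4]$. A Riemann sum gives
$$D_s(q\kappa)=\frac Tq\,2\pi i\omega\int w(x)e(-\omega x)\,dx+O(1).$$
The integral has modulus at least $\cos(\pi/4)\int w$. Therefore
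$$\|S_T\|_1\ge|\widehat S_T(q\kappa)|\gtrsim TR^{-(d+1)/2}=T^\gamma.$$

*Step 4: passage to almost every point.* By (12) and Markov's inequality, with probability at least $c_1$ we have
$$T^\gamma\lesssim\|S_T\|_1\le\|S_T\|_2\lesssim T^\gamma. \tag{15}$$
The set of $\alpha$ satisfying (15) infinitely often thus occupies a fraction at least $c_1$ of every cube in $\mathcal U$. By the Lebesgue density theorem, it has full measure in $\mathcal U$.

Take a totally irrational $\alpha$ in this set. By the Paley–Zygmund inequality, for infinitely many $T$ we have $|S_T|\gtrsim T^\gamma$ on a set of $\theta$ whose measure is bounded below. So $\limsup_TT^{-\gamma}|S_T|$ is positive on a set of positive measure.

Finally, $S_T(\theta-q\alpha,\alpha)=S_T(\theta,\alpha)+O(1)$. The limsup is therefore invariant under an ergodic rotation of $\mathbb R^d/q\mathbb Z^d$, and so it is positive almost everywhere. □

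Now we can prove Theorem 4.

*Proof of Theorem 4.* For large $T$, the window contains only stages with $j_t\in J$ and $u_t\in\Omega$. By (2) and summation by parts,
$$\sum_tw(t/T)(e_{j_t}-\alpha)=-\frac1T\Big(\sum_t\psi(t/T)u_t+O(1)\Big).$$
Also $\sum_tw(t/T)\asymp T$. Whenever (5) holds, it follows that
$$|\bar y_T-y^*|\asymp T^{-2}\,|S_T(\theta,\alpha)+O(1)|, \tag{16}$$
where $S_T$ now has all $d$ coordinates.

Fix the supports and the coordinates of $A$ other than $\alpha$. For each $x_0$, Lemma 2 and Theorem 3 give (5) for almost every $\alpha$. The number $\rho$, the scheme and the shift $\theta-u_0$ range over countable sets that do not depend on $\alpha$, and $u_0$ does not depend on $\alpha$ either. For each $\rho$ and scheme, countably many of the neighborhoods in Lemmas 6 and 8 cover all $\alpha_0$ at which that scheme arises. So all exceptional null sets can be discarded together.

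Since $\gamma-2=-\frac32-\frac1{2d}$, Lemma 6 and (16) give part 1 for almost every $\alpha$. The map $x_0\mapsto u_0$ is a submersion, so Lemma 8 gives part 2 for almost every $(\alpha,x_0)$. Both properties are Borel in $(A,x_0)$, and Fubini's theorem completes the proof. □

**Remark.** The observer uses only the actions of player Y and the number $T$. Running the system a second time with the roles exchanged gives $x^*$ at the same rate. The constants depend on the game and on $\eta$, so the theorem describes the dynamics and is not a worst-case bound for computing equilibria.

**Example 4.1.** Rock-paper-scissors,
$$A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},$$
is generic with $d=2$. Fix a small $\eta$. For almost every small perturbation of $A$, play never becomes periodic. The plain average has error at least $\|T\alpha_1\|/T$, which is of order $1/T$ for most $T$. The windowed average of the same actions has error $O(T^{-7/4+\varepsilon})$. For almost every initial strategy, the exponent $7/4$ cannot be raised.

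## 5 Conclusion and Future Work

In almost every zero-sum game, the cycle of the integer $2\times2$ Hedge-myopic system is replaced by a torus rotation, and a smooth window takes the place of the average over one period. With $d+1$ equilibrium actions, the window recovers the responder's equilibrium strategy with exponent $\frac32+\frac1{2d}$.

The upper bound holds for each prescribed initial strategy. The matching lower bound is proved for $d\ge2$ and almost every initial strategy, and it remains open for the uniform one specifically. One can also ask for the limiting distribution of the rescaled error, and for the exponent under decreasing learning rates.
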